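\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A short existence proof for a variational model\\ of diffusion tensor image registration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Han and Zhou: the finite strain model for registering diffusion tensor images, with an $H^3$-coercive regularizer, has a global minimizer if the images are bounded and measurable and the floating image is continuous almost everywhere. The differentiability of the flow, its $C^{1,\frac12}$ regularity and the convergence of its Jacobians all follow from one inequality.
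\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded open set. A diffusion tensor image assigns to each point of $\Omega$ an element of $SPD(3)$, the set of symmetric positive definite $3\times3$ matrices. Given a floating image and a target image
\begin{equation}\label{images}
T,\,D:\Omega\to SPD(3),
\end{equation}
registration asks for a regular deformation $h$ of $\Omega$ that carries $T$ close to $D$.

For scalar images, Dupuis, Grenander and Miller \cite{DGM} proved that an optimal deformation exists among those generated by a velocity field $v$ over a time interval $[0,\tau]$:
\begin{equation}\label{flow}
\frac{d}{ds}\eta_v(s;t,x)=v(\eta_v(s;t,x),s),\qquad \eta_v(t;t,x)=x,\qquad h_v(x)=\eta_v(0;\tau,x).
\end{equation}
A tensor has to be turned as well as moved. Following the finite strain rule of Alexander et al.\ \cite{APBG}, Li et al.\ \cite{Li} replace $T\circ h$ by
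\begin{equation}\label{action}
T\diamond h(x)=R(J_x)\,T(h(x))\,R(J_x)^\top,\qquad R(J)=J^\top(JJ^\top)^{-\frac12},\qquad J_x=\nabla h^{-1}(x).
\end{equation}

To state the variational problem, put $V=[H_0^3(\Omega)]^3$, and let $L:V\to[L^2(\Omega)]^m$ be a bounded linear operator such that, for some $c>0$,
\begin{equation}\label{coercive}
\|Lf\|_{L^2(\Omega)}^2\ge c\,\|f\|_{H^3(\Omega)}^2\qquad\text{for all }f\in V.
\end{equation}
Then $\F=L^2(0,\tau;V)$ is a Hilbert space with the norm $\|v\|_\F^2=\int_0^\tau\|Lv(\cdot,t)\|_{L^2(\Omega)}^2\,dt$. The problem is to minimize
\begin{equation}\label{energy}
H(v)=\|v\|_\F^2+\int_\Omega\|T\diamond h_v(x)-D(x)\|^2\,dx,\qquad v\in\F,
\end{equation}
where $\|\cdot\|$ is any fixed norm on matrices. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. Differential equations are understood in integral form.

The following result is due to Han and Zhou \cite[Theorem 1.1]{HZ}.

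\begin{thm}\label{main}
Let $L$ be as above. Suppose that the images \eqref{images} are bounded and measurable, and that the set $\Delta_T$ of discontinuities of $T$ has measure zero. Then $H$ has a global minimizer $\hat v\in\F$. The deformation $\hat h=h_{\hat v}$ is a diffeomorphism of $\Omega$ onto itself and belongs to $[C^{1,\frac12}(\Omega)]^3$. Its derivative is $\nabla\hat h(x)=\Theta_{\hat v}(0;\tau,x)$, where $\Theta_v$ denotes the solution of
\begin{equation}\label{linear}
\frac{d}{ds}\Theta_v(s;t,x)=\nabla v(\eta_v(s;t,x),s)\,\Theta_v(s;t,x),\qquad\Theta_v(t;t,x)=I.
\end{equation}
\end{thm}

\begin{rem}
In \cite{HZ} the boundary of $\Omega$ is Lipschitz, $L$ is a differential operator with $m=3$, and the bounds are placed, equivalently, on $T$ and $T-D$. The measurability of $D$ and the boundedness of $L$ are implicit there. The Appendix comments on $L$.
\end{rem}

The difficulty is that \eqref{action} is nonlinear in the Jacobian, while a minimizing sequence $v_n$ can only be assumed to converge weakly. Han and Zhou take the convergence of the flows from \cite{DGM}. They then subtract the equations \eqref{linear} for $v_n$ and for its limit, and use the Arzel\`a--Ascoli theorem and Gronwall's inequality. Han \cite{Han} treats fractional regularizers in the same way.

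The shortest other route that we know uses the general theory of flows, for which see Glaun\`es \cite{Gl} and Younes \cite[Chapter 8]{Y}. The general existence theorem \cite[Theorem 1]{ATTY} does not apply directly, since for a cost involving Jacobians it asks for $C^2$ fields. One can, however, combine three theorems, each with its own proof: the flow is differentiable in $x$ \cite{Y}; it is weakly continuous in $v$ \cite{DGM,Y}; and it obeys uniform bounds in $C^{1,\frac12}$ (Nenning and Rainer \cite{NR}) or in $H^3$ (Bruveris and Vialard \cite{BV}). Compactness or interpolation then gives the convergence of the Jacobians.

The aim of this paper is to replace these three theorems by one inequality: if $v_n\rightharpoonup v$ in $\F$, then
\begin{equation}\label{key}
\limsup_{n\to\infty}\big|\eta_{v_n}(s;t,x+z)-\eta_v(s;t,x)-\Theta_v(s;t,x)z\big|\le C|z|^{\frac32}.
\end{equation}
It perturbs the field and the initial point at once, and it is just the error bound of the contraction that constructs the flow. A constant sequence gives the regularity of the flow, the choice $z=0$ gives the convergence of the flows, and $z\to0$ gives that of the Jacobians. We never subtract two equations of the form \eqref{linear}, never pass to the limit in $\nabla v_n$, and quote no theorem on differential equations. Beyond calculus and basic measure theory, we use only the Sobolev embedding, the contraction principle and weak compactness in a Hilbert space.

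The individual devices are known. The weighted norm in Lemma \ref{picard} is Bielecki's \cite{Bi}. Comparison with the linearized trajectory is the classical way to prove differentiability in the initial point (see \cite[Chapter 2]{Te}). Testing weak convergence along a fixed curve comes from \cite{DGM,Y}. Lemma \ref{conseq} uses elementary forms of the converse to Taylor's theorem and of interpolation. Our contribution is to merge these steps through \eqref{key}.

\section{Preliminary results}

Extend the elements of $V$ by zero. By the Sobolev embedding $H^3(\R^3)\hookrightarrow C^{1,\frac12}(\R^3)$ they are of class $C^{1,\frac12}$ on $\R^3$. They vanish at every point outside $\Omega$, being uniform limits of fields in $C_c^\infty(\Omega)$. By the same embedding and \eqref{coercive}, there is a constant $\kappa$ such that, for every $v\in\F$, the function $a_v(r)=\kappa\|Lv(\cdot,r)\|_{L^2(\Omega)}$ satisfies
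\begin{equation}\label{sobolev}
|v(y,r)|,\ |\nabla v(y,r)|\le a_v(r),\qquad |v(y+z,r)-v(y,r)-\nabla v(y,r)z|\le a_v(r)|z|^{\frac32}
\end{equation}
for all $y,z\in\R^3$. Both $v$ and $\nabla v$ are continuous in $y$ and measurable in $r$, so they are measurable along continuous curves.

Fix any $M>0$ and let $B_M=\{v\in\F:\|v\|_\F\le M\}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Big|\int_s^{s'}a_v(r)\,dr\Big|\le\kappa M|s-s'|^{\frac12}\qquad\text{for }v\in B_M.
\end{equation}
Throughout this section,
\[
A=\kappa M\tau^{\frac12},\qquad K=2e^{2A},\qquad C=AK^{\frac52}.
\]
The first lemma is Picard's construction together with its error bound.

\begin{lemma}\label{picard}
Let $X$ be a finite-dimensional normed space. Let $f:X\times[0,\tau]\to X$ be integrable in its second variable and satisfy $|f(y,r)-f(y',r)|\le a(r)|y-y'|$, where $\int_0^\tau a\le A$. For $t\in[0,\tau]$ and $y_0\in X$, the map
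\[
P\gamma(s)=y_0+\int_t^sf(\gamma(r),r)\,dr
\]
has a unique fixed point $y$ in $C([0,\tau];X)$, and
\begin{equation}\label{error}
\|y-\gamma\|_\infty\le K\|P\gamma-\gamma\|_\infty\qquad\text{for every }\gamma\in C([0,\tau];X).
\end{equation}
\end{lemma}

\begin{proof}
The weight $w(s)=\exp\big(2|\int_t^sa|\big)$ satisfies $|\int_t^saw|=\frac12(w(s)-1)$. Hence $P$ is a $\frac12$-contraction in the complete norm $\|\gamma\|_w=\max_s|\gamma(s)|/w(s)$. Its fixed point obeys
\[
\|y-\gamma\|_w\le\tfrac12\|y-\gamma\|_w+\|P\gamma-\gamma\|_w,
\]
and \eqref{error} follows because $1\le w\le e^{2A}$.
\end{proof}

For $v\in B_M$ and $x\in\R^3$, the lemma provides the unique solutions $\eta_v$ of \eqref{flow} and $\Theta_v$ of \eqref{linear}. For the latter, \eqref{error} with $\gamma=0$ gives $|\Theta_v|\le K$. That $\Theta_v$ is the derivative of $\eta_v$ will be a consequence of the next lemma.

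\begin{lemma}\label{keylemma}
If $v_n,v\in B_M$ and $v_n\rightharpoonup v$ in $\F$, then \eqref{key} holds for all $s,t\in[0,\tau]$ and $x,z\in\R^3$.
\end{lemma}

\begin{proof}
Fix $t,x,z$, write $\eta=\eta_v(\cdot\,;t,x)$ and $\Theta=\Theta_v(\cdot\,;t,x)$, and put $\gamma=\eta+\Theta z$. Let $P_n$ be the map of Lemma \ref{picard} for $f=v_n$ and $y_0=x+z$. Its fixed point is $\eta_{v_n}(\cdot\,;t,x+z)$. By \eqref{flow} and \eqref{linear},
\[
P_n\gamma(s)-\gamma(s)=\int_t^s\big[v(\eta+\Theta z,r)-v(\eta,r)-\nabla v(\eta,r)\Theta z\big]\,dr+\rho_n(s),
\]
where $\eta$ and $\Theta$ are evaluated at time $r$, and
\[
\rho_n(s)=\int_t^s(v_n-v)(\gamma(r),r)\,dr .
\]
By \eqref{sobolev}, the first integral has norm at most $A(K|z|)^{\frac32}$.

The curve $\gamma$ does not depend on $n$, and $u\mapsto\int_t^su(\gamma(r),r)\,dr$ is a bounded linear map from $\F$ to $\R^3$. So $\rho_n(s)\to0$ for each $s$. Since $|\rho_n(s)-\rho_n(s')|\le2\kappa M|s-s'|^{\frac12}$ by \eqref{cs}, convergence on finite grids in $[0,\tau]$ implies $\|\rho_n\|_\infty\to0$. Now \eqref{error} yields
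\[
\limsup_{n\to\infty}\|\eta_{v_n}(\cdot\,;t,x+z)-\gamma\|_\infty\le KA(K|z|)^{\frac32}=C|z|^{\frac32}.\qedhere
\]
\end{proof}

\begin{lemma}\label{conseq}
Fix $s,t\in[0,\tau]$. For $v\in B_M$ write $\phi_v(x)=\eta_v(s;t,x)$ and $\Theta_v(x)=\Theta_v(s;t,x)$.
\begin{enumerate}
\item[\bf(i)] $\phi_v$ is differentiable on $\R^3$, $\nabla\phi_v=\Theta_v$, and $|\Theta_v(x+y)-\Theta_v(x)|\le5C|y|^{\frac12}$ for all $x,y$. In particular, $\phi_v$ is $K$-Lipschitz.
\item[\bf(ii)] $\phi_v$ is a diffeomorphism of $\R^3$ with inverse $\eta_v(t;s,\cdot)$, and $\phi_v(\Omega)=\Omega$.
\item[\bf(iii)] If $v_n\in B_M$ and $v_n\rightharpoonup v$, then $\phi_{v_n}(x)\to\phi_v(x)$ and $\nabla\phi_{v_n}(x)\to\nabla\phi_v(x)$ for every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf(i)} Put $E_v(x,z)=\phi_v(x+z)-\phi_v(x)-\Theta_v(x)z$. For a constant sequence, \eqref{key} reads
\begin{equation}\label{taylor}
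|E_v(x,z)|\le C|z|^{\frac32}\qquad\text{for all }v\in B_M,\ x,z\in\R^3.
\end{equation}
Thus $\phi_v$ is differentiable with derivative $\Theta_v$. Moreover,
\[
\big(\Theta_v(x+y)-\Theta_v(x)\big)z=E_v(x,y+z)-E_v(x,y)-E_v(x+y,z).
\]
For every $z$ with $|z|=|y|$ the right side has norm at most $(2^{\frac32}+2)C|y|^{\frac32}$, which gives the H\"older bound.

{\bf(ii)} By uniqueness, $\eta_v(s;t,\cdot)$ and $\eta_v(t;s,\cdot)$ are inverse to each other, and both are $C^1$ by (i). They fix every point outside $\Omega$, since $v$ vanishes there. Hence they map $\Omega$ onto $\Omega$.

{\bf(iii)} The first limit is \eqref{key} with $z=0$. For the second, write
\[
\big(\Theta_{v_n}(x)-\Theta_v(x)\big)z=\big[\phi_{v_n}(x+z)-\phi_v(x)-\Theta_v(x)z\big]-E_{v_n}(x,z)-\big[\phi_{v_n}(x)-\phi_v(x)\big].
\]
By \eqref{key}, \eqref{taylor} and the first limit,
\[
\limsup_{n\to\infty}\big|\big(\Theta_{v_n}(x)-\Theta_v(x)\big)z\big|\le2C|z|^{\frac32}.
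\]
Replace $z$ by $\varepsilon z$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This shows that the left side is zero for every $z$.
\end{proof}

All that we need about the reorientation is the following standard fact.

\begin{lemma}\label{polar}
For invertible $J$, the matrix $R(J)$ is orthogonal and depends continuously on $J$.
\end{lemma}

\begin{proof}
With $S=JJ^\top$ we have $R(J)^\top R(J)=S^{-\frac12}SS^{-\frac12}=I$. If $S_n\to S$ in $SPD(3)$, then $S_n^{1/2}$ is bounded, and each of its cluster points is a symmetric positive semidefinite square root of $S$, hence equals $S^{1/2}$. So the square root is continuous, and therefore so is $R$.
\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}[Proof of Theorem \ref{main}]
Let $v\in\F$. By Lemma \ref{conseq}(i) and (ii), $h_v$ is a $C^{1,\frac12}$ diffeomorphism of $\Omega$ onto itself with $\nabla h_v=\Theta_v(0;\tau,\cdot)$. So every field has the regularity asserted for $\hat v$, and it remains to find a minimizer.

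The inverse $h_v^{-1}=\eta_v(\tau;0,\cdot)$ is Lipschitz, so $h_v^{-1}(\Delta_T)$ has measure zero. By Lemma \ref{polar}, $T\diamond h_v$ is continuous outside this set, hence measurable, and
\begin{equation}\label{dominate}
|T\diamond h_v(x)-D(x)|\le\sup_\Omega|T|+\sup_\Omega|D|\qquad\text{for all }x\in\Omega.
\end{equation}
In particular, $H$ is well defined and finite on $\F$.

Let $\{v_n\}$ be a minimizing sequence. Since $\|v_n\|_\F^2\le H(v_n)$, it lies in some ball $B_M$, and after passing to a subsequence we have $v_n\rightharpoonup\hat v\in B_M$. Put $\hat h=h_{\hat v}$. Lemma \ref{conseq}(iii), with $(s,t)=(0,\tau)$ and with $(s,t)=(\tau,0)$, gives
\[
h_{v_n}(x)\to\hat h(x),\qquad\nabla h_{v_n}^{-1}(x)\to\nabla\hat h^{-1}(x)\qquad\text{for all }x\in\Omega.
\]
The last matrix is invertible because $\hat h^{-1}$ is a diffeomorphism. By Lemma \ref{polar}, it follows that $T\diamond h_{v_n}(x)\to T\diamond\hat h(x)$ for every $x\in\Omega\setminus\hat h^{-1}(\Delta_T)$, and so almost everywhere. By \eqref{dominate} and dominated convergence,
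\[
\int_\Omega\|T\diamond h_{v_n}-D\|^2\,dx\longrightarrow\int_\Omega\|T\diamond\hat h-D\|^2\,dx .
\]
Since the norm of $\F$ is weakly lower semicontinuous, we conclude that
\[
H(\hat v)\le\liminf_{n\to\infty}H(v_n)=\inf_{v\in\F}H(v).\qedhere
\]
\end{proof}

\section*{Appendix: The operator $L$}

The two comments below concern the formulation of the theorem and are not used in its proof.

First, \cite{HZ} works with $\F$ as a Hilbert space, so that $V$ is complete in the norm $\|Lf\|_{L^2(\Omega)}$. Under \eqref{coercive}, this is equivalent to the boundedness of $L$, by the open mapping theorem. Boundedness is therefore not an additional assumption.

Second, the basic example of \eqref{coercive} is the operator that lists all third derivatives of $f$, and it has more than three components. This cannot be avoided for a third-order differential operator with continuous real coefficients. Indeed, test \eqref{coercive} on $\varphi(x)\cos(k\xi\cdot x)e$, with $\varphi\in C_c^\infty(\Omega)$ and $\xi,e\in\R^3$, and let $k\to\infty$. This shows that the principal symbol $\sigma(x,\xi)$ is injective for $\xi\ne0$. If $m=3$, however, $\det\sigma(x,\xi)$ is odd in $\xi$ and must vanish somewhere on the unit sphere. For this reason we have proved the theorem for every $m$ and every bounded $L$ satisfying \eqref{coercive}.

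\end{document}
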